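\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{define}[thm]{Definition}
\newtheorem{assume}[thm]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sys}{\mathcal{S}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Ham}{Ham}
\DeclareMathOperator{\Lip}{Lip}

\title{Imitating volume-preserving forces by stochastic Hamiltonian systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

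\begin{document}
\maketitle

\begin{abstract}
We study which external forces can be distinguished from Hamiltonian dynamics by following individual noisy trajectories. Consider a stochastic Hamiltonian system on $\R^{2n}$ with smooth, globally Lipschitz coefficients whose noise vector fields have no common zero, and add a smooth Lipschitz force $f$ to its drift. We prove that the forced trajectories can be approximated by those of unforced autonomous systems, with the same noise and the same Wiener path, if and only if $\dv_p f=0$. The approximation holds in probability on bounded time intervals, uniformly over initial points in compact sets. Without noise, the Gromov-Eliashberg theorem allows such an approximation only for potential forces. For unobserved noise we prove an exact result of Birkhoff-von Neumann type. Let $k$ be a continuous positive transition density from a compact set $K$ to a connected open set $\Omega$, and exclude the borderline case $\sup_y\int_K k(x,y)\,dx=1$. Then $k$ is generated by a random symplectomorphism taking $K$ into $\Omega$ if and only if $\int_K k(x,\cdot)\,dx$ is less than one and vanishes at infinity in $\Omega$, and at least one symplectomorphism takes $K$ into $\Omega$. The random map can be chosen to depend smoothly on a Gaussian parameter of the minimal dimension $2n$. In both results the imitating models are subject to no separability condition and to no uniform bound on their derivatives.
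\end{abstract}

\section{Introduction}
\label{sec:intro}

A mechanical system exposed to noise and to a non-conservative force is commonly modeled by a stochastic forced Hamiltonian system
\begin{equation}
\label{eq:forced}
dq=\frac{\partial H_0}{\partial p}\,dt+\sum_{i=1}^m\frac{\partial H_i}{\partial p}\circ dW^i,
\qquad
dp=\Big[-\frac{\partial H_0}{\partial q}+f(q,p)\Big]dt-\sum_{i=1}^m\frac{\partial H_i}{\partial q}\circ dW^i
\end{equation}
on $T^*Q\simeq\R^n\times\R^n$, where $W$ is a standard Wiener process and $\circ$ denotes Stratonovich integration. The flow is symplectic when $f=0$, and in general it is not symplectic otherwise. Structure-preserving learning relies on this difference, both in choosing an architecture and in separating a learned force from a learned Hamiltonian. The goal of this paper is to find out how much of the difference is visible in trajectories.

Suppose first that the Wiener process is observed. Call $f$ \emph{removable} if one can delete it, change $H_0$, and still reproduce the trajectory of each initial point as accurately and with as high a probability as desired (Definition~\ref{def:removable}). Without noise, only potential forces $f=-\nabla u(q)$ are removable. Theorem~\ref{thm:removable} states that if the coefficients are smooth and Lipschitz and the noise vector fields have no common zero, then
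\[
f\ \text{is removable}\quad\Longleftrightarrow\quad \dv_p f=0 .
\]
One scalar additive noise of any nonzero strength satisfies the hypothesis. It makes removable, for example, all positional forces $f(q)$, including those that do net work around closed loops.

Suppose next that the Wiener process is not observed, so that the data determine only a transition density. Theorem~\ref{thm:representation} characterizes, apart from one borderline case, the continuous positive transition densities on a compact set of initial points that are generated \emph{exactly} by random symplectic maps. The obstructions are Liouville's theorem, a decay condition at infinity, and the existence of a single symplectic embedding. The last obstruction is absent when the density is positive on all of phase space.

We now describe the earlier work that is closest to these results.

\subsection{Learning forced and stochastic Hamiltonian systems}

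Architectures such as SympNets \cite{Jin} represent symplectic maps. Several others learn a conservative part and a force side by side \cite{Hansen,Havens,Sosanya}. Our starting point is the work of Brantner and Tyranowski \cite{BT}, who compose Lagrange-d'Alembert-Euler maps, prove universal approximation theorems, and treat stochastic forced systems \cite{KT} by passing Wiener increments to the network as parameters. They note that a flow map does not determine its Hamiltonian and force. They also propose latent variables for problems in which the Wiener process is unavailable, as was done for unforced systems in \cite{Chen}. We ask, in both situations, whether a model with no force at all could explain the same data.

\subsection{Rigidity and flexibility of symplectic maps}

By the theorem of Gromov and Eliashberg \cite{Eliashberg,Gromov,HZ}, a diffeomorphism that is a locally uniform limit of symplectomorphisms is symplectic. Katok \cite{Katok} showed that no such restriction survives convergence in measure, and Sackel, Song, Varolgunes and Zhu \cite{SSVZ} studied how large the exceptional set must be in the case of non-squeezing. Katok's construction uses time-dependent Hamiltonians and gives up a small set of initial points. In Theorem~\ref{thm:removable} the Hamiltonians are autonomous and no initial point is given up. The notion of convergence used there reduces to that of Gromov and Eliashberg when the noise is zero. Symplecticity of stochastic flows goes back to Bismut \cite{Bismut}, and an averaged version of it is studied in \cite{Rezakhanlou}.

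\subsection{Homogenization of incompressible drifts}

The proof of Theorem~\ref{thm:removable} uses the corrector method of periodic homogenization \cite{BLP}. It is classical that a fine shear flow creates additional diffusion, and the effect of periodic vortex flows on diffusion is analyzed in \cite{FP}. Briane and Milton \cite{BM} showed, in the context of the Hall effect, that the antisymmetric part of an effective conductivity can differ qualitatively from the antisymmetric parts of its constituents. The ingredient that we add is a dilute lattice of symplectic vortices. It lets one degree of freedom act on the others with almost no reaction and almost no additional diffusion.

\subsection{Representing transition laws by random maps}

Every doubly stochastic matrix is an average of permutation matrices \cite{Birkhoff}. In the continuum, doubly stochastic kernels are known to be weak limits of measure-preserving maps \cite{BG,Brown}. Exact representations of Markov chains by random continuous or smooth maps are studied by Kifer \cite{Kifer}, Quas \cite{Quas}, and Jost, Kell and Rodrigues \cite{JKR}, without a symplectic constraint. Theorem~\ref{thm:representation} combines Katok's lemma with smoothing and an exhaustion argument.

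\subsection{Outline of the paper}

Section~\ref{sec:setting} fixes the assumptions and defines the two notions of imitation. Section~\ref{sec:removal} characterizes removable forces. Section~\ref{sec:representation} proves the representation theorem. Section~\ref{sec:langevin} applies both theorems to Langevin systems and proves two limitations. Section~\ref{sec:summary} summarizes the results and lists open questions.

\section{Stochastic forced Hamiltonian systems and their imitations}
\label{sec:setting}

We write $d=2n$, $x=(q,p)$, and $X_H=J\nabla H$ with $J=\left(\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right)$. The matrix $J$ for $n=1$ is denoted by $J_2$. A symplectomorphism is a smooth symplectic diffeomorphism of $\R^d$. The Lebesgue measure of a set $A$ is $|A|$. The divergence of a matrix field is taken along rows, $(\dv S)_i=\sum_j\partial_jS_{ij}$.

\subsection{Stochastic forced Hamiltonian systems}

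We allow an arbitrary vector field $Z$ in place of $(0,f)$ and consider
\begin{equation}
\label{eq:system}
dx=(X_{H_0}+Z)(x)\,dt+\sum_{i=1}^mX_{H_i}(x)\circ dW^i .
\end{equation}

\begin{assume}[{\bf Standing assumptions}]
\label{ass:standing}
The functions $H_0,\dots,H_m$ and the field $Z$ are smooth. The fields $X_{H_0}$ and $Z$, and the fields $X_{H_i}$ and $(DX_{H_i})X_{H_i}$ for $1\le i\le m$, are globally Lipschitz.
\end{assume}

The solutions then exist for all times and form a stochastic flow $F_t$ of diffeomorphisms \cite{Kunita}. The flow preserves volume if $\dv Z=0$, and it is symplectic if $Z$ is Hamiltonian \cite{Bismut}. For $G\in C_c^\infty(\R^d)$ we denote by $F^G_t$ the flow obtained by replacing $Z$ with $X_G$. This is the flow of the unforced system with the Hamiltonians $H_0+G,H_1,\dots,H_m$, driven by the same Wiener process.

\subsection{Removable forces}

\begin{define}[{\bf Removable field}]
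\label{def:removable}
The field $Z$ is removable if for every compact $K\subset\R^d$ and all $T,\delta>0$ there exists $G\in C_c^\infty(\R^d)$ such that
\begin{equation}
\label{eq:removable}
\sup_{x\in K}\ \Prob\Big(\sup_{0\le t\le T}|F^G_t(x)-F_t(x)|\ge\delta\Big)<\delta .
\end{equation}
A force $f$ is removable if $Z=(0,f)$ is.
\end{define}

We use the following form of symplectic rigidity; see \cite[Section~2.2]{HZ}.

\begin{thm}[{\bf Gromov, Eliashberg}]
\label{thm:GE}
If a sequence of symplectomorphisms converges uniformly on a closed ball to a $C^1$ map $\psi$, then $D\psi$ is symplectic at every point of that ball.
\end{thm}

\paragraph{Remark.} For $m=0$ and $\delta<1$, condition \eqref{eq:removable} says that the two flows are uniformly close on $K$. By Theorem~\ref{thm:GE}, a removable field then generates, together with $X_{H_0}$, a symplectic flow, so it is Hamiltonian. Conversely, a Hamiltonian field is removed by cutting off its Hamiltonian. In the absence of noise the removable forces are therefore exactly the potential forces $f=-\nabla u(q)$.

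\subsection{Symplectic representations}

Let $K\subset\R^d$ be nonempty and compact, and let $\Omega\subset\R^d$ be open and connected. A \emph{positive transition density} is a continuous function $k:K\times\Omega\to(0,\infty)$ with $\int_\Omega k(x,y)\,dy=1$ for every $x\in K$. Its \emph{load} is the continuous function
\[
L_k(y)=\int_Kk(x,y)\,dx,\qquad y\in\Omega .
\]
This is the density obtained after one step from Lebesgue measure on $K$. We say that $L_k$ \emph{vanishes at infinity} if $\{y\in\Omega: L_k(y)\ge\eps\}$ is compact for every $\eps>0$.

\begin{define}[{\bf Symplectic representation}]
A symplectic representation of $k$ is a random symplectomorphism $\varphi$ such that $\varphi(K)\subset\Omega$ almost surely and $\varphi(x)$ has the density $k(x,\cdot)$ for every $x\in K$. It is Gaussian of dimension $l$ if $\varphi=\varphi_\mu$, where $\mu$ is a standard Gaussian vector in $\R^l$ and $(x,\mu)\mapsto\varphi_\mu(x)$ is a smooth family of symplectomorphisms.
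\end{define}

\section{Removing a force when the Wiener process is observed}
\label{sec:removal}

In the first three subsections we work with It\^o equations
\[
dx=Y(x)\,dt+\Sigma(x)\,dW
\]
whose coefficients are smooth and compactly supported. We denote such an equation by $\Sys(Y,\Sigma)$ and put $a=\frac12\Sigma\Sigma^T$. The time $T>0$ is fixed, and $\|x\|_T=(\E\sup_{t\le T}|x_t|^2)^{1/2}$.

\subsection{Rapidly oscillating Hamiltonians}

Let $P$ be an $s\times d$ matrix, let $\eta$ be a smooth function on $\T^s=\R^s/\mathbb Z^s$, and let $c\in C_c^\infty(\R^d)$. Assume that
\begin{equation}
\label{eq:elliptic}
\alpha(x)=Pa(x)P^T\quad\text{is positive definite for }x\in\supp c .
\end{equation}
We consider the Hamiltonian
\begin{equation}
\label{eq:Geps}
G_\eps(x)=c(x)\,\eta(Px/\eps)
\end{equation}
and the following operator on $\T^s$, which depends on $x$ as a parameter:
\[
\mathcal L_xu=\dv_z\big(\alpha(x)\nabla_zu\big)+c(x)\,(PJP^T\nabla\eta)\cdot\nabla_zu .
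\]
The average over $z\in\T^s$ is denoted by $\av{\cdot}$.

On the open set where $\alpha(x)$ is positive definite, $\mathcal L_x$ is elliptic. Its drift is divergence-free because $PJP^T$ is antisymmetric. The kernels of $\mathcal L_x$ and of its adjoint therefore consist of the constants, and $\mathcal L_x$ is invertible on functions of mean zero, with an inverse that depends smoothly on $x$. Hence, if $g(x,z)$ is smooth and vanishes for $x\notin\supp c$, the equation $\mathcal L_xu=g-\av g$ has a smooth solution of mean zero that also vanishes for $x\notin\supp c$. In particular, let $\xi(x,z)\in\R^d$ be this solution of
\begin{equation}
\label{eq:cell}
\mathcal L_x\xi=-c\,JP^T\nabla\eta ,
\end{equation}
and define the matrix field
\begin{equation}
\label{eq:Theta}
\Theta(x)=c(x)\,\av{\eta\,(I+D_z\xi\,P)}\,J .
\end{equation}
The next proposition is the usual corrector calculation \cite{BLP}, in the form that we need.

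\begin{prop}
\label{prop:averaging}
Let $x^\eps$ solve $\Sys(Y+X_{G_\eps},\Sigma)$, and put $z^\eps=Px^\eps/\eps$. Write $O(\eps)$ for a process whose norm $\|\cdot\|_T$ is at most $C\eps$, with $C$ independent of $\eps\in(0,1]$ and of the initial point. For every smooth $g(x,z)$ that vanishes for $x\notin\supp c$,
\begin{equation}
\label{eq:averaging}
\int_0^tg(x^\eps_u,z^\eps_u)\,du=\int_0^t\av g(x^\eps_u)\,du+O(\eps).
\end{equation}
Moreover,
\begin{equation}
\label{eq:expansion}
x^\eps_t=x^\eps_0+\int_0^t(Y+\dv\Theta)(x^\eps_u)\,du+\int_0^t\big(I+D_z\xi(x^\eps_u,z^\eps_u)P\big)\Sigma(x^\eps_u)\,dW_u+O(\eps).
\end{equation}
\end{prop}

\begin{proof}
We have $X_{G_\eps}=\eta J\nabla c+\eps^{-1}cJP^T\nabla\eta$. On functions of the form $v(x,Px/\eps)$ the generator acts as $\eps^{-2}\mathcal L_x+\eps^{-1}\mathcal L'+\mathcal L''$, where
\[
\mathcal L'=c\,(JP^T\nabla\eta)\cdot\nabla_x+P(Y+\eta J\nabla c)\cdot\nabla_z+2\sum_{j,l}(aP^T)_{jl}\,\partial_{x_j}\partial_{z_l}
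\]
and $\mathcal L''=(Y+\eta J\nabla c)\cdot\nabla_x+\sum_{i,j}a_{ij}\partial_{x_i}\partial_{x_j}$.

Solve $\mathcal L_xv=g-\av g$ and apply It\^o's formula to $\eps^2v(x^\eps,z^\eps)$. Apart from the time integral of $g-\av g$, all boundary terms and integrands are bounded by $C\eps$. Doob's inequality gives \eqref{eq:averaging}.

Next apply It\^o's formula to $x^\eps+\eps\xi(x^\eps,z^\eps)$. The terms of order $\eps^{-1}$ cancel by \eqref{eq:cell}. Up to $O(\eps)$, the martingale part is the one in \eqref{eq:expansion}, and the drift is $Y+g$ with $g=\eta J\nabla c+\mathcal L'\xi$. Derivatives with respect to $z$ have mean zero, so
\[
\av g=\av{\eta\,(I+D_z\xi\,P)}J\nabla c+c\,\av{D_x\xi\,JP^T\nabla\eta}.
\]
The first term is the part of $\dv\Theta$ in which the derivative falls on the factor $c$ in \eqref{eq:Theta}. The remaining part of $(\dv\Theta)_i$ is
\[
c\sum_{j,l}\av{\eta\,\partial_{x_j}\partial_{z_l}\xi_i}(PJ)_{lj}
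=c\sum_{j,l}\av{\partial_{x_j}\xi_i\,\partial_{z_l}\eta}(JP^T)_{jl},
\]
by integration by parts and $(PJ)^T=-JP^T$. Thus $\av g=\dv\Theta$, and \eqref{eq:averaging} yields \eqref{eq:expansion}.
\end{proof}

\subsection{Vortex lattices}

For a $2\times d$ matrix $P$ with $PJP^T=J_2$, put
\begin{equation}
\label{eq:JP}
\Lambda=JP^TJ_2^{-1},\qquad J_P=(I-\Lambda P)J=J-JP^TJ_2PJ^T .
\end{equation}
The matrix $J_P$ is antisymmetric. If $Px=(q_1,p_1)$, it is $J$ with the entries of the first degree of freedom set to zero. The field $J_P\nabla c$ then moves the other degrees of freedom according to the Hamiltonian $c$ and exerts no reaction on $(q_1,p_1)$. It is divergence-free, and in general it is not Hamiltonian.

To imitate this field we concentrate $c$ on a fine lattice of small discs in the $(q_1,p_1)$-plane. The noise makes the trajectory visit the discs, so the other degrees of freedom feel the average of the Hamiltonian. The reaction on $(q_1,p_1)$ is mostly a fast circulation inside each disc, which causes almost no net displacement.

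\begin{prop}
\label{prop:vortex}
Let $PJP^T=J_2$. Let $c\in C_c^\infty(\R^d)$ satisfy \eqref{eq:elliptic}, and assume that $c\ge0$ or $c\le0$. For every $\theta>0$ there exists $G\in C_c^\infty(\R^d)$ such that the solutions $x$ of $\Sys(Y+X_G,\Sigma)$ and $y$ of $\Sys(Y+J_P\nabla c,\Sigma)$ satisfy $\|x-y\|_T<\theta$ for every common initial point.
\end{prop}

\begin{proof}
Fix a smooth probability density $\eta_1$ supported in the unit disc. For $0<r<1/4$ use the profile $\eta(z)=r^{-2}\eta_1(z/r)$ on $\T^2$ in \eqref{eq:Geps}. In this proof $\|\cdot\|$ is the norm of $L^2(\T^2)$, and $C$ denotes constants independent of $r$, $\eps$ and $x$.

\begin{enumerate}[label=\alph*)]
\item Since $JP^T=\Lambda J_2$, the solution of \eqref{eq:cell} is $\xi=\Lambda\chi$, where $\chi=(\chi_1,\chi_2)$ solves $\mathcal L_x\chi=-cJ_2\nabla\eta$. As $\av\eta=1$, formula \eqref{eq:Theta} becomes
\begin{equation}
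\label{eq:Theta-vortex}
\Theta=cJ_P+\Lambda MPJ,\qquad M=c\,\av{\eta\,(I+D_z\chi)} .
\end{equation}
We will show that $D_z\chi$ and $\nabla_xM$ are small. Both vanish outside $\supp c$, so let $x\in\supp c$. There $\alpha$ is uniformly positive definite.

Put $w_i=e_i+\nabla_z\chi_i$, where $e_1,e_2$ is the standard basis of $\R^2$. The field $J_2w_i$ is divergence-free in $z$. Multiplying the equation for $\chi_i$ by a smooth function $\phi$ on $\T^2$ and integrating by parts gives
\begin{equation}
\label{eq:weak}
\av{\nabla\phi\cdot\alpha\nabla_z\chi_i}=c\,\mathcal I_i(\phi),\qquad \mathcal I_i(\phi):=\av{\eta\,\nabla\phi\cdot J_2w_i}.
\end{equation}

\item Let $\phi_j(z)=z_j\zeta(z/r)$, where $\zeta$ is a fixed cutoff that equals one near the closed unit disc and is supported in the disc of radius two. Then $\nabla\phi_j=e_j$ on $\supp\eta$ and $\|\nabla\phi_j\|\le Cr$.

For $\phi=\chi_i+\phi_i$ we have $\nabla\phi=w_i$ on $\supp\eta$, so $\mathcal I_i(\phi)=0$. Hence $\av{\nabla_z\chi_i\cdot\alpha\nabla_z\chi_i}=-\av{\nabla\phi_i\cdot\alpha\nabla_z\chi_i}$, and
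\begin{equation}
\label{eq:chi}
\|\nabla_z\chi_i\|\le Cr .
\end{equation}
Let $M_i=c\av{\eta w_i}$ be the $i$-th row of $M$, written as a column. The choice $\phi=\phi_j$ in \eqref{eq:weak} gives
\begin{equation}
\label{eq:M}
e_j\cdot J_2M_i=\av{\nabla\phi_j\cdot\alpha\nabla_z\chi_i}.
\end{equation}

\item Let a prime denote a partial derivative with respect to $x$. Differentiate \eqref{eq:weak} with $\phi$ fixed, and then set $\phi=\chi_i'$. The term $c\av{\eta\nabla_z\chi_i'\cdot J_2\nabla_z\chi_i'}$ vanishes, and we obtain
\begin{equation}
\label{eq:diff}
\av{\nabla_z\chi_i'\cdot\alpha\nabla_z\chi_i'}=-\av{\nabla_z\chi_i'\cdot\alpha'\nabla_z\chi_i}+c'\,\mathcal I_i(\chi_i').
\end{equation}
We have two bounds on $\mathcal I_i$. By \eqref{eq:weak} and \eqref{eq:chi},
\[
|c|\,|\mathcal I_i(\phi)|\le Cr\|\nabla\phi\|.
\]
By \eqref{eq:chi} the $L^2$ norm of $w_i$ on $\supp\eta$ is at most $Cr$, and $\eta\le Cr^{-2}$. Therefore also
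\[
|\mathcal I_i(\phi)|\le Cr^{-1}\|\nabla\phi\|.
\]
Multiplying the two bounds gives $|c|\,\mathcal I_i(\phi)^2\le C\|\nabla\phi\|^2$. Since $c$ does not change sign, Taylor's formula gives $|\nabla c|^2\le2\|D^2c\|_\infty|c|$. Thus $|c'\mathcal I_i(\phi)|\le C\|\nabla\phi\|$, and \eqref{eq:diff} yields $\|\nabla_z\chi_i'\|\le C$. Differentiating \eqref{eq:M}, we conclude that $|M'|\le Cr$. By \eqref{eq:Theta-vortex},
\begin{equation}
\label{eq:drift-error}
\sup_x|\dv\Theta-J_P\nabla c|\le Cr .
\end{equation}

\item Apply \eqref{eq:averaging} to $g=|D_z\xi\,P\Sigma|^2$, whose average is at most $Cr^2$ by \eqref{eq:chi}. Doob's inequality shows that $\int D_z\xi\,P\Sigma\,dW$ has norm $\|\cdot\|_T$ at most $Cr+C_r\sqrt\eps$, where $C_r$ may depend on $r$. Together with \eqref{eq:expansion} and \eqref{eq:drift-error}, this gives
\[
x^\eps_t=x^\eps_0+\int_0^t(Y+J_P\nabla c)(x^\eps_u)\,du+\int_0^t\Sigma(x^\eps_u)\,dW_u+\mathcal E_t,\qquad\|\mathcal E\|_T\le Cr+C_r\sqrt\eps .
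\]
The coefficients $Y+J_P\nabla c$ and $\Sigma$ are Lipschitz and do not depend on $r$ or $\eps$. By Gr\"onwall's inequality, $\|x^\eps-y\|_T\le Cr+C_r\sqrt\eps$. Choose first $r$ and then $\eps$, and take $G=G_\eps$.\qedhere
\end{enumerate}
\end{proof}

\begin{prop}
\label{prop:rank2}
Let $S$ be a smooth, compactly supported field of antisymmetric matrices, and assume that $\Sigma$ has rank at least two on $\supp S$. Then the conclusion of Proposition~\ref{prop:vortex} holds with $\dv S$ in place of $J_P\nabla c$.
\end{prop}

\begin{proof}
If $n=1$, then $S=GJ$ for some function $G$, and $\dv S=X_G$. Let $n\ge2$.

The matrices $J_P$ span the space of antisymmetric matrices. Indeed, the choices $Px=(q_i,p_i)$, $i=1,\dots,n$, give matrices whose sum is $(n-1)J$, so $J$ is in the span. By \eqref{eq:JP} the span then contains $J(uv^T-vu^T)J^T$ whenever $u^TJv=1$. By scaling and continuity it contains these matrices for all $u,v$, which proves the claim.

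Fix $x_0\in\supp S$. The $2\times d$ matrices with $Pa(x_0)P^T>0$ are dense, because $a(x_0)$ has rank at least two. After one row is rescaled, they are also dense among the matrices with $PJP^T=J_2$. Hence the antisymmetric matrices have a basis consisting of matrices $J_P$ with $PaP^T>0$ in a neighborhood of $x_0$. A partition of unity now gives a finite sum
\[
S=\sum_\nu c_\nu J_{P_\nu},\qquad \dv S=\sum_\nu J_{P_\nu}\nabla c_\nu ,
\]
in which each pair $(P_\nu,c_\nu)$ satisfies \eqref{eq:elliptic}. We may assume that each $c_\nu$ has one sign. To achieve this, write $c_\nu=(c_\nu+b)-b$, where $b\ge|c_\nu|$ is smooth and compactly supported in $\{P_\nu aP_\nu^T>0\}$.

Replace the terms $J_{P_\nu}\nabla c_\nu$ by Hamiltonian fields one at a time. At each step apply Proposition~\ref{prop:vortex} with all other terms, including the Hamiltonian fields already chosen, counted as part of $Y$. The errors add, and each of them can be made arbitrarily small.
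\end{proof}

\subsection{Shear flows}

Noise of rank one is not sufficient for Proposition~\ref{prop:rank2}. A Hamiltonian shear flow supplies the missing direction.

\begin{prop}
\label{prop:shear}
Let $\ell$ be a row vector and let $c\in C_c^\infty(\R^d)$, with $\alpha=\frac12|\ell\Sigma|^2>0$ on $\supp c$. Put
\[
G_\eps=c\,\sin(2\pi\ell x/\eps),\qquad V=c\,\alpha^{-1/2}J\ell^T,\qquad R=\tfrac12\dv(VV^T),
\]
with $V=0$ outside $\supp c$. Let $x^\eps$ solve $\Sys(Y+X_{G_\eps},\Sigma)$ with initial points that converge to $x$ as $\eps\to0$. Then $(x^\eps,W)$ converges in law on $[0,T]$ to $(\bar x,W)$, where
\begin{equation}
\label{eq:extra-noise}
d\bar x=(Y+R)\,dt+\Sigma\,dW+V\,dW',\qquad\bar x_0=x,
\end{equation}
and $W'$ is a scalar Wiener process independent of $W$.
\end{prop}

\begin{proof}
Use Proposition~\ref{prop:averaging} with $P=\ell$ and $\eta=\sin2\pi z$, and put $v=J\ell^T$. Since $\ell J\ell^T=0$, we have $\mathcal L_x=\alpha\partial_z^2$ and $\partial_z\xi=-c\alpha^{-1}\eta v$. From $\av\eta=0$, $\av{\eta^2}=\frac12$ and $\ell J=-v^T$ we get $\Theta=\frac12VV^T$.

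By \eqref{eq:expansion}, $x^\eps$ is, up to $O(\eps)$, an It\^o process with the bounded drift $Y+R$ and the bounded noise coefficient $\tilde\Sigma=\Sigma-c\alpha^{-1}\eta\,v\ell\Sigma$. The laws of $(x^\eps,W)$ are therefore tight. Moreover,
\[
\av{\tilde\Sigma\tilde\Sigma^T}=\Sigma\Sigma^T+VV^T,\qquad\av{\tilde\Sigma}=\Sigma .
\]
By \eqref{eq:averaging}, the quadratic variation of the martingale part and its covariation with $W$ differ by $O(\eps)$ from the time integrals of these two averages. The martingales have uniformly bounded moments of every order. Hence every limit law solves the martingale problem for the pair $(\bar x,W)$ in \eqref{eq:extra-noise}. The coefficients are Lipschitz, so this problem has only one solution \cite{SV}.
\end{proof}

\subsection{Characterization of removable forces}

\begin{thm}[{\bf Removable forces}]
\label{thm:removable}
Let Assumption~\ref{ass:standing} hold with $m\ge1$, and suppose that $X_{H_1},\dots,X_{H_m}$ have no common zero. Then $Z$ is removable if and only if $\dv Z=0$. In particular, a force $f$ is removable if and only if $\dv_pf=0$.
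\end{thm}

\begin{proof}
In steps a)--c) we assume that $\dv Z=0$ and fix $K$, $T$ and $\delta$. Step d) proves the converse.

\begin{enumerate}[label=\alph*)]
\item \emph{Localization.} We have $Z=\dv S$ for the antisymmetric matrix field
\[
S(x)=\int_0^1t^{d-2}\big(Z(tx)x^T-xZ(tx)^T\big)\,dt .
\]
Write \eqref{eq:system} in It\^o form, with drift $Y+\dv S$ and noise matrix $\Sigma$. Choose a ball $D$ so large that, for every $x\in K$, the trajectory $F_t(x)$ stays at distance more than $\delta$ from $\R^d\setminus D$ on $[0,T]$ with probability at least $1-\delta/2$. Cut off $Y$, $S$ and $\Sigma$ outside $D$ so that they have compact support and $\Sigma$ does not vanish on $\supp S$. This changes no trajectory before it leaves $D$.

Let $y$ solve the cut-off equation $\Sys(Y+\dv S,\Sigma)$. Consider any other equation driven by $W$ and possibly by further independent Wiener processes. If $x$ denotes its solution, define its \emph{error} as
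\[
\sup_{x_0=y_0\in K}\Prob\Big(\sup_{t\le T}|x_t-y_t|\ge\delta\Big).
\]
It suffices to find $G\in C_c^\infty(\R^d)$ for which $\Sys(Y+X_G,\Sigma)$ has error less than $\delta/2$.

\item \emph{Adding weak auxiliary noise.} Choose row vectors $\ell_1,\dots,\ell_N$ and functions $b_1,\dots,b_N\in C_c^\infty(\R^d)$ such that $\ell_\nu\Sigma\ne0$ on $\supp b_\nu$ and the sets $\{b_\nu\ne0\}$ cover $\supp S$. Let $\lambda>0$ and $\Sigma_0=\Sigma$. Recursively, let $V_\nu$ and $R_\nu$ be the fields of Proposition~\ref{prop:shear} for the data $\ell_\nu$, $c=\lambda b_\nu$ and $\Sigma_{\nu-1}$, and let $\Sigma_\nu$ be $\Sigma_{\nu-1}$ with the column $V_\nu$ appended.

As $\lambda\to0$, all $V_\nu$ and $R_\nu$ tend to zero uniformly, together with their derivatives. By Gr\"onwall's inequality we can fix $\lambda>0$ such that $\Sys(Y+\dv S+R_1+\dots+R_N,\Sigma_N)$ has an error, measured in $\|\cdot\|_T$, as small as we wish.

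Where $b_\nu\ne0$, the vector $V_\nu$ is nonzero and lies in $\ker\ell_\nu$, whereas some column of $\Sigma$ does not lie in $\ker\ell_\nu$. Thus $\Sigma_N$ has rank at least two on $\supp S$. Proposition~\ref{prop:rank2} and Chebyshev's inequality now give the case $\nu=N$ of the following statement:
\begin{equation}
\label{eq:induction}
\Sys(Y+X_G+R_1+\dots+R_\nu,\Sigma_\nu)\ \text{ has error less than $\delta/2$ for some }G\in C_c^\infty(\R^d).
\end{equation}

\item \emph{Removing the auxiliary noise.} Suppose that \eqref{eq:induction} holds for some $\nu\ge1$. Let $G_\eps$ be the shear Hamiltonian that produces $V_\nu$ and $R_\nu$. We claim that
\[
\Sys(Y+X_{G+G_\eps}+R_1+\dots+R_{\nu-1},\Sigma_{\nu-1})
\]
has error less than $\delta/2$ for small $\eps$. Take any sequence $\eps\to0$ and any initial points in $K$ converging to a point $x$. Let $x^\eps$ be the corresponding solutions, and let $y^\eps$ be the solutions of $\Sys(Y+\dv S,\Sigma)$ with the same initial points. By Proposition~\ref{prop:shear}, $(x^\eps,W)$ converges in law to $(\bar x,W)$, where $\bar x$ solves the equation in \eqref{eq:induction} starting from $x$.

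The processes $y^\eps$ converge in probability to the solution $y$ starting from $x$. This solution is a Borel function of $W$, so it is a limit in probability of continuous functions of $W$. The law of $W$ does not depend on $\eps$. It follows that $(x^\eps,y^\eps)$ converges in law to $(\bar x,y)$. By the portmanteau theorem,
\[
\limsup_{\eps\to0}\Prob\Big(\sup_{t\le T}|x^\eps_t-y^\eps_t|\ge\delta\Big)\le\Prob\Big(\sup_{t\le T}|\bar x_t-y_t|\ge\delta\Big)<\frac\delta2 .
\]
Since $K$ is compact, the claim follows. By descending induction, \eqref{eq:induction} holds for $\nu=0$. Hence $Z$ is removable.

\item \emph{Necessity.} Assume that $Z$ is removable. Let $g\in C_c^\infty(\R^d)$ be supported in the open ball $B_{\varrho-1}$ of radius $\varrho-1$ about the origin. Choose $G_j$ as in Definition~\ref{def:removable} for $K=\bar B_\varrho$, $T=1$ and $\delta=1/j$, and write $F^j=F^{G_j}$. The fourth moments of $\sup_{u\le t}|F_u(x)-x|$ are $O(t^2)$, uniformly on $\partial B_\varrho$. Hence, for $j\ge2$ and $t\le1$,
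\[
\beta_j:=\sup_{|x|=\varrho}\Prob\Big(\sup_{u\le t}|F^j_u(x)-x|\ge1\Big)\le Ct^2+\frac1j .
\]
Take $t$ small and $j$ large, so that $\beta_j\le1/2$. Let $A_j$ be the integral over $\{|x|>\varrho\}$ of the probability that $F^j_u(x)$ reaches $\partial B_\varrho$ by time $t$. The strong Markov property and the invariance of volume under $F^j_t$ give
\[
(1-\beta_j)A_j\le\int_{\R^d}\Prob\big(F^j_t(x)\in B_{\varrho+1}\big)\,dx=|B_{\varrho+1}| .
\]
A trajectory that starts outside $B_\varrho$ and ends in $\supp g$ must reach $\partial B_\varrho$ and then travel a distance of at least one. Using the same two properties, we obtain
\[
\Big|\int_{B_\varrho}\E\,g(F^j_t(x))\,dx-\int g\,dx\Big|\le\|g\|_\infty\,\beta_jA_j\le2\|g\|_\infty|B_{\varrho+1}|\,\beta_j .
\]
Letting $j\to\infty$ gives $\int_{B_\varrho}\big(\E\,g(F_t(x))-g(x)\big)dx=O(t^2)$. Divide by $t$ and let $t\to0$. The generator of \eqref{eq:system} is $X_{H_0}+Z+\frac12\sum_iX_{H_i}^2$, and the Hamiltonian fields are divergence-free. Therefore $\int Z\cdot\nabla g\,dx=0$. Since $g$ is arbitrary, $\dv Z=0$.\qedhere
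\end{enumerate}
\end{proof}

\paragraph{Remark.} Steps a)--c) do not use that the remaining drift or the noise is Hamiltonian. Consider a system that has friction, or forces in its noise terms as in \cite{BT,KT}. If its coefficients have the regularity of Assumption~\ref{ass:standing} and its noise fields have no common zero, then any smooth, Lipschitz, divergence-free part of the drift can be exchanged for a change of $H_0$.

\paragraph{Remark.} The estimate \eqref{eq:removable} applies simultaneously to any finite number of initial points driven by the same Wiener path. The expectation of a bounded continuous function of these trajectories and of $W$ is therefore a limit of the corresponding expectations for unforced systems. In particular, take a test of the hypothesis ``there is no force'' whose rejection probability is such a function. If the test has a given level for all $H_0$, then its power against a removable force does not exceed that level.

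\section{Exact representation when the Wiener process is not observed}
\label{sec:representation}

In this section we construct symplectic representations. We first reproduce half of the probability mass by finitely many symplectomorphisms followed by random translations. We then repeat the construction on the remainder and join all the pieces into one smooth family.

\subsection{Rearranging sets by Hamiltonian maps}

For an open set $O\subset\R^d$, let $\Ham(O)$ be the group of time-one maps of time-dependent Hamiltonians with compact support in $O$. The following is a case of Katok's Basic Lemma \cite{Katok}. We include a proof for completeness.

\begin{prop}
\label{prop:katok}
Let $O$ be open and connected. Let $A_1,\dots,A_N$ and $B_1,\dots,B_N$ be two families of pairwise disjoint measurable subsets of a compact subset of $O$, with $|A_i|=|B_i|$. For every $\eps>0$ there exists $\psi\in\Ham(O)$ with $|\psi(A_i)\setminus B_i|<\eps$ for all $i$.
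\end{prop}

\begin{proof}
Up to an arbitrarily small error in measure, we may assume that $A_i$ and $B_i$ are unions of equally many cubes of a fine grid, all contained in $O$. After the grid is refined, these cubes belong to a finite family of grid cubes in $O$ that is connected through common faces. Some permutation of this family takes each $A_i$ to $B_i$, and it is a product of transpositions of adjacent cubes. Hamiltonian maps preserve volume. It is therefore enough to exchange two adjacent cubes, up to arbitrarily small measure, by a Hamiltonian map supported inside their union.

After a translation, this union is $\mathcal R\times\mathcal C$, where $\mathcal R$ is a rectangle centered at the origin of a plane $z=(q_j,p_j)$ and $\mathcal C$ is a cube in the other variables. Choose a norm $\mathcal N$ on the plane, smooth away from the origin, whose unit ball lies inside $\mathcal R$ and nearly fills it. By homogeneity, all nonconstant orbits of the Hamiltonian $\mathcal N^2$ have the same period. By central symmetry, the flow over half a period is $z\mapsto-z$, which exchanges the two halves of $\mathcal R$. Let $\beta$ be smooth, constant near $0$, zero on $[1,\infty)$, and of slope one on most of $[0,1]$. Multiply $\beta(\mathcal N^2)$ by a cutoff that is supported inside $\mathcal C$ and equals one on most of $\mathcal C$. The flow of this Hamiltonian over the same time performs the required exchange.
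\end{proof}

\subsection{Elementary densities}

Fix a symplectomorphism $\psi_0$ with $\psi_0(K)\subset\Omega$ and a smooth probability density $\rho$ supported in the unit ball of $\R^d$. Put $\rho_r=r^{-d}\rho(\cdot/r)$. A pair $(\psi,r)$ with $r>0$ is \emph{admissible} if
\begin{enumerate}[label=(\roman*)]
\item $\psi$ is joined to $\psi_0$ by a smooth path of symplectomorphisms that take $K$ into $\Omega$, and
\item the closed $r$-neighborhood of $\psi(K)$ lies in $\Omega$.
\end{enumerate}
Any two admissible pairs are joined by a smooth path of admissible pairs: one decreases $r$, moves $\psi$, and increases $r$ again. The \emph{elementary density} of an admissible pair is
\[
e_{\psi,r}(x,y)=\rho_r\big(y-\psi(x)\big).
\]

Let $\mathcal K$ be the set of positive transition densities whose load is less than one and vanishes at infinity. Such a load has a maximum less than one. This gives the following stability property:
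\begin{equation}
\label{eq:open}
k\in\mathcal K,\quad g\in C_c(K\times\Omega),\quad\int_\Omega g(\cdot,y)\,dy=0\quad\Longrightarrow\quad k+\eps g\in\mathcal K\ \text{ for small }|\eps| .
\end{equation}

\begin{prop}
\label{prop:half}
For every $k\in\mathcal K$ there exists a finite convex combination $e$ of elementary densities such that $2k-e\in\mathcal K$.
\end{prop}

\begin{proof}
Put $\gamma=1-\max L_k>0$.
\begin{enumerate}[label=\alph*)]
\item Let $\beta\in C_c(\Omega)$ satisfy $0\le\beta\le1$ and equal one on a large compact set. Put $C=\supp\beta$ and
\[
\tilde k(x,y)=\frac{\beta(y)k(x,y)}{\int\beta(y')k(x,y')\,dy'} .
\]
By Dini's theorem the denominator tends to one uniformly on $K$ as the compact set grows. Since $L_k$ vanishes at infinity, we can fix $\beta$ such that
\begin{equation}
\label{eq:ktilde}
\tilde k\le\tfrac32k,\qquad|L_{\tilde k}-L_k|\le\gamma/2 .
\end{equation}
Extend $k|_{K\times C}$ to a positive continuous function on $\R^d\times C$. The same formula then defines a continuous function $\tilde k$ on $\R^d\times\R^d$ that vanishes for $y\notin C$. Let $K'$ be a closed metric neighborhood of $K$ so small that $\psi_0(K')\subset\Omega$ and $\int_{K'}\tilde k(x,y)\,dx\le1$ for all $y$. Choose a connected open set $O\supset C\cup\psi_0(K')$ with compact closure in $\Omega$, and a compact neighborhood $C'\subset\Omega$ of $\bar O$.

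\item Partition $K'$ and $C$ into finitely many Borel sets $A_i$ and $B_j$ of small diameter, and put $w_{ij}=\int_{A_i\times B_j}\tilde k$. Then $\sum_jw_{ij}=|A_i|$ and $\sum_iw_{ij}\le|B_j|$. Hence there are pairwise disjoint sets $A_{ij}\subset A_i$ and pairwise disjoint sets $B_{ij}\subset B_j$, both of measure $w_{ij}$. Apply Proposition~\ref{prop:katok} to the families $\psi_0(A_{ij})$ and $B_{ij}$, and let the diameters and the total error tend to zero. We obtain maps $\psi_\nu\in\Ham(O)\circ\psi_0$, $\nu\ge1$, with $\psi_\nu(K')\subset O$ and
\begin{equation}
\label{eq:weak-limit}
\int_{K'}g\big(x,\psi_\nu(x)\big)\,dx\longrightarrow\int_{K'}\!\int g(x,y)\,\tilde k(x,y)\,dy\,dx
\end{equation}
for every continuous $g$.

\item Let $r$ be so small that the closed $r$-neighborhoods of $K$ and $\bar O$ lie in $K'$ and $C'$. For $|u|\le r$ the pair $(\psi_\nu(\cdot+u),r)$ is admissible, and its elementary density is supported in $K\times C'$. By \eqref{eq:weak-limit},
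\[
\int\rho_r(u)\,e_{\psi_\nu(\cdot+u),r}(x,y)\,du\longrightarrow\iint\rho_r(x'-x)\,\rho_r(y-y')\,\tilde k(x',y')\,dx'\,dy' .
\]
The functions on the left are equicontinuous in $(x,y)$, as the substitution $x'=x+u$ shows. The convergence is therefore uniform on $K\times C'$. The right side tends to $\tilde k$ uniformly as $r\to0$. For fixed $r$ and $\nu$, the integral on the left is a uniform limit of finite convex combinations of elementary densities.

Thus $\tilde k$ is a uniform limit of such combinations $e$, all supported in $K\times C'$. Choose one with $|e-\tilde k|<\frac12\min_{K\times C'}k$ and $|L_e-L_{\tilde k}|<\gamma/2$. By \eqref{eq:ktilde}, $2k-e>0$ and
\[
2L_k-L_e\le L_k+|L_k-L_e|<1 .
\]
The function $2k-e$ has integral one in $y$, and its load vanishes at infinity.\qedhere
\end{enumerate}
\end{proof}

\subsection{The representation theorem}

\begin{thm}[{\bf Symplectic Birkhoff-von Neumann theorem}]
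\label{thm:representation}
Let $K\subset\R^{2n}$ be nonempty and compact, let $\Omega\subset\R^{2n}$ be open and connected, and let $k$ be a positive transition density on $K\times\Omega$ with $\sup L_k\ne1$. The following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $k$ has a symplectic representation;
\item $k$ has a Gaussian symplectic representation of dimension $2n$;
\item $L_k<1$, $L_k$ vanishes at infinity, and some symplectomorphism takes $K$ into $\Omega$.
\end{enumerate}
There is no Gaussian representation of dimension less than $2n$.
\end{thm}

\begin{proof}
A smooth image of $\R^l$ with $l<2n$ has measure zero, which proves the last statement. Clearly (ii) implies (i).

Assume (i). For every nonnegative $g\in C_c(\Omega)$, preservation of volume gives
\begin{equation}
\label{eq:load}
\int gL_k\,dy=\E\int_Kg(\varphi(x))\,dx=\E\int_{\varphi(K)}g\,dy .
\end{equation}
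Since $L_k$ is continuous, it follows that $L_k\le1$. It also follows that $L_k\le\Prob(\varphi(K)\not\subset C)$ outside any compact $C\subset\Omega$, and this probability tends to zero as $C$ exhausts $\Omega$. As $\sup L_k\ne1$, we obtain (iii).

It remains to show that (iii) implies (ii).

\begin{enumerate}[label=\alph*)]
\item \emph{The translations.} Let $\mathcal C=(-1,1)^{d-1}$. Let $\kappa$ be a smooth product probability density on $\R^{d-1}$ that is positive exactly on $\mathcal C$. The map
\[
\tau(t,b)=\frac1{d+3}\big((2+b_1)\cos2\pi t,\ (2+b_1)\sin2\pi t,\ b_2,\dots,b_{d-1}\big)
\]
embeds a neighborhood of $\T\times\bar{\mathcal C}$ in the unit ball. We take for $\rho$ the density of the image of $dt\,\kappa(b)\,db$ under $\tau$. Fix also a smooth function $w_0\ge0$ that is positive exactly on $(-1,1)$ and satisfies $\sum_{l\in\mathbb Z}w_0(t-l)=1$.

\item \emph{Slow paths.} For a smooth path $(\psi^t,r^t)$ of admissible pairs, put
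\[
\Psi_{t,b}(x)=\psi^t(x)+r^t\,\tau(t,b).
\]
For $b\in\bar{\mathcal C}$ this is a symplectomorphism that takes $K$ into $\Omega$. Call the path \emph{slow} if the Jacobian of $(t,b)\mapsto\Psi_{t,b}(x)$ is invertible for all $x\in K$, all $t$, and all $b\in\bar{\mathcal C}$. This Jacobian is $r^tD\tau$ plus a term proportional to the velocity of the path. Every path on a compact interval therefore becomes slow when it is traversed over a sufficiently long time.

For a slow path defined on $[l-1,l+1]$, let $k_l(x,\cdot)$ be the law of $\Psi_{t,b}(x)$ when $(t,b)$ has the density $w_0(t-l)\kappa(b)$. The map $(x,t,b)\mapsto(x,\Psi_{t,b}(x))$ is a local diffeomorphism at all relevant points. A partition of unity and the change of variables formula show that $k_l$ is a density in $C_c(K\times\Omega)$. If the path rests at $(\psi,r)$ throughout $[l-1,l+1]$, then $k_l=e_{\psi,r}$, because $t$ modulo one is uniformly distributed.

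\item \emph{Exhaustion.} We construct integers $0=N_0<N_1<\cdots$, a slow path on $[0,\infty)$, and weights $c_l>0$ such that
\begin{equation}
\label{eq:exhaustion}
k=\sum_{l=1}^{N_j}c_lk_l+2^{-j}k^{(j)},\qquad k^{(j)}\in\mathcal K .
\end{equation}
At stage $j$ the path is defined on $[0,N_j+1]$ and is constant near the right endpoint. We start with $k^{(0)}=k$ and a constant path on $[0,1]$.

Given stage $j$, Proposition~\ref{prop:half} provides a convex combination $e$ of finitely many elementary densities with $2k^{(j)}-e\in\mathcal K$. Extend the path, smoothly and slowly, so that it rests at each of the corresponding pairs on an interval $[l-1,l+1]$ with an integer $l>N_j$. Let $N_{j+1}$ be the last of these integers. Then $e$ is a convex combination of the $k_l$ with $N_j<l\le N_{j+1}$. Let $\bar e$ be the arithmetic mean of these $k_l$, and put $e'=(1-\eps)e+\eps\bar e$. By \eqref{eq:open}, $k^{(j+1)}:=2k^{(j)}-e'$ belongs to $\mathcal K$ for small $\eps>0$. Every $k_l$ in this range has a positive weight in $e'$. The identity $k^{(j)}=\frac12e'+\frac12k^{(j+1)}$ gives \eqref{eq:exhaustion} for $j+1$.

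\item \emph{The Gaussian parameter.} For every $x\in K$, the last term in \eqref{eq:exhaustion} is nonnegative and has integral $2^{-j}$ in $y$. Thus $\sum_lc_l=1$ and $k(x,\cdot)=\sum_lc_lk_l(x,\cdot)$ in $L^1(\Omega)$. The locally finite sum $w(t)=\sum_{l\ge1}c_lw_0(t-l)$ is a smooth positive probability density on $(0,\infty)$. If $(t,b)$ has the density $w(t)\kappa(b)$, then $\Psi_{t,b}(x)$ has the density $k(x,\cdot)$ for every $x\in K$. Finally, one-dimensional quantile maps give a diffeomorphism $\mu\mapsto(t(\mu),b(\mu))$ from $\R^d$ onto $(0,\infty)\times\mathcal C$ that takes the standard Gaussian law to this product law. Set $\varphi_\mu=\Psi_{t(\mu),b(\mu)}$.\qedhere
\end{enumerate}
\end{proof}

\paragraph{Remark.} The embedding condition in (iii) holds trivially for $\Omega=\R^{2n}$, but it cannot be omitted in general. Let $n\ge2$, let $K$ be the closed unit ball, and let $\Omega=\{q_1^2+p_1^2<1/4\}$. This cylinder has infinite volume, so it carries a positive continuous probability density $g$ that vanishes at infinity and satisfies $|K|\max g<1$. The density $k(x,y)=g(y)$ satisfies both conditions on the load. By the non-squeezing theorem \cite{Gromov} it has no symplectic representation.

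\section{Application to Langevin systems}
\label{sec:langevin}

We apply the two theorems to
\begin{equation}
\label{eq:langevin}
dq=p\,dt,\qquad dp=\big(-\nabla U(q)+f(q,p)\big)\,dt+\sigma\,dW,
\end{equation}
where $W$ is $n$-dimensional, $\sigma>0$, and $\nabla U$ and $f$ are smooth with bounded derivatives of all positive orders. This is \eqref{eq:forced} with $H_0=\frac12|p|^2+U(q)$ and $H_i=-\sigma q_i$. Fix a time step $\Delta t>0$, and let $k(x,y)$ be the density of $F_{\Delta t}(x)$. It is smooth by H\"ormander's theorem \cite{Hormander}. By \cite[Theorem~1.1]{DM} it is bounded above and below by Gaussian functions of $y-\psi(x)$, where $\psi$ is the time-$\Delta t$ map of the equation without noise. We take $\Omega=\R^{2n}$.

\subsection{Volume-preserving forces and friction}

\begin{cor}
\label{cor:langevin}
Suppose that $\dv_pf=0$ in \eqref{eq:langevin}. Then $f$ is removable. Moreover, for every compact $K$ there exists a smooth family of symplectomorphisms $\varphi_\mu$, $\mu\in\R^{2n}$, such that for standard Gaussian $\mu$ and every $x\in K$ the random variables $\varphi_\mu(x)$ and $F_{\Delta t}(x)$ have the same law.
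\end{cor}

\begin{proof}
The first statement follows from Theorem~\ref{thm:removable}. Let $K'$ be a closed ball that contains $K$ in its interior. The argument based on \eqref{eq:load} uses only continuity and preservation of volume, so it applies to $F_{\Delta t}$ on $K'$. Hence $\int_{K'}k(x,y)\,dx$ is at most one and vanishes at infinity. Since $k>0$ and $|K'\setminus K|>0$, the load on $K$ has a maximum less than one. Theorem~\ref{thm:representation} applies.
\end{proof}

The corollary covers all positional forces $f(q)$ of the stated regularity, and the linear forces $f=\Gamma p$ with $\operatorname{tr}\Gamma=0$. A friction force $f=-\Gamma p$ with $\operatorname{tr}\Gamma>0$ is not removable. By the first remark after Theorem~\ref{thm:removable}, however, it can be exchanged for the isotropic friction $-(\operatorname{tr}\Gamma/n)p$ and a change of the Hamiltonian. Also, for any $f$ in \eqref{eq:langevin}, the Gaussian upper bound shows that the load vanishes at infinity and is at most $C|K|$. On sets $K$ of sufficiently small volume, even a system with friction therefore has an exact symplectic representation.

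\subsection{Pairs of trajectories}

Exact representation does not extend from single trajectories to pairs driven by the same noise.

\begin{prop}
Suppose that $\oint_\gamma f\cdot dq\ne0$ for a smooth loop $\gamma$ in $K$. For all sufficiently small $\Delta t$, there is no random symplectomorphism $\varphi$ such that $(\varphi(x),\varphi(x'))$ and $(F_{\Delta t}(x),F_{\Delta t}(x'))$ have the same law for all $x,x'\in K$.
\end{prop}

\begin{proof}
For a smooth map $\phi$ put $\mathcal A(\phi)=\oint_{\phi\circ\gamma}p\cdot dq$. Suppose that $\varphi$ exists. Taking limits of difference quotients shows that, for each $s$, the pair $(\varphi(\gamma(s)),\partial_s\varphi(\gamma(s)))$ has the same law as the corresponding pair for $F_{\Delta t}$. These pairs have uniformly bounded second moments. By Fubini's theorem and the symplecticity of $\varphi$,
\[
\E\,\mathcal A(F_{\Delta t})=\E\,\mathcal A(\varphi)=\mathcal A(\mathrm{id}).
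\]
On the other hand, replacing $p$ by $p-\sigma W_t$ does not change the loop integral, and \eqref{eq:langevin} then gives $\frac d{dt}\mathcal A(F_t)=\oint_{F_t\circ\gamma}f\cdot dq$. Hence $\E\,\mathcal A(F_{\Delta t})=\mathcal A(\mathrm{id})+\Delta t\oint_\gamma f\cdot dq+o(\Delta t)$. This is a contradiction for small $\Delta t$.
\end{proof}

\subsection{The weak noise limit}

Corollary~\ref{cor:langevin} holds for every $\sigma>0$. Rigidity reappears in the size of the derivatives of the representing maps as $\sigma\to0$.

\begin{prop}
Let $K$ be a closed ball on which the noiseless map $\psi$ is not symplectic. There exist $c,C>0$ such that, for every $\sigma>0$, every symplectic representation $\varphi$ of $k$ on $K$ satisfies
\[
\E\big[(1+\Lip_K\varphi)^{-2n}\big]\le Ce^{-c/\sigma^2},
\]
where $\Lip_K$ denotes the Lipschitz constant on $K$.
\end{prop}

\begin{proof}
By Theorem~\ref{thm:GE} there exists $\delta>0$ such that every symplectomorphism differs from $\psi$ by at least $2\delta$ at some point of $K$. The set $\{x\in K:|\varphi(x)-\psi(x)|\ge\delta\}$ contains the intersection of $K$ with a ball of radius $\delta/(\Lip_K\varphi+\Lip_K\psi)$ about that point. Its measure is therefore at least $c'(1+\Lip_K\varphi)^{-2n}$ for a constant $c'>0$. Its expected measure equals $\int_K\Prob(|F_{\Delta t}(x)-\psi(x)|\ge\delta)\,dx$. Gr\"onwall's inequality gives $|F_{\Delta t}(x)-\psi(x)|\le C\sigma\sup_{t\le\Delta t}|W_t|$, so this integral is at most $Ce^{-c/\sigma^2}$.
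\end{proof}

\section{Summary}
\label{sec:summary}

We have characterized two ways in which an unforced model can imitate a stochastic forced Hamiltonian system. For smooth Lipschitz systems whose noise fields have no common zero, a force can be removed with an arbitrarily small error in each trajectory exactly when it preserves volume. Without noise this is possible only for potential forces. For continuous positive transition densities on compact sets of initial points, and outside the case $\sup L_k=1$, an exact symplectic representation exists precisely when the load is less than one, the load vanishes at infinity, and one symplectic embedding exists. A Gaussian latent variable of dimension $2n$ is then sufficient.

For structure-preserving learning, these results show that a good fit by an unrestricted symplectic model does not exclude a volume-preserving force. Detecting such a force requires further information. Section~\ref{sec:langevin} identifies two sources of it: bounds on the derivatives of the model, and the joint laws of arbitrarily close trajectories driven by the same noise.

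Several questions remain open. The Hamiltonians of Section~\ref{sec:removal} oscillate in both $q$ and $p$, and we have not determined which forces are removable within the separable or the hyperregular class. We have not treated noise fields with common zeros, or the case $\sup L_k=1$. Finally, the map $\mu\mapsto\varphi_\mu(x)$ in Theorem~\ref{thm:representation} is not injective. For autoencoder models it would be useful to know which transition densities have symplectic representations whose latent variable can be recovered from a single transition.

\end{document}
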